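# Wide ReLU Networks Pay Quadratically for Domain Shift: A Generalization Bound at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free data valuation needs a bound on the target-domain error of a deep neural network (DNN) that can be evaluated before training. The bound of Wu, Shu and Low (2022) measures domain shift over a function class that is assumed to control the trained network. For ReLU networks, the class supplied by neural tangent kernel (NTK) theory is only Hölder-1/2. No bound based on this class alone can charge less than order $\Delta$ in squared loss for a shift of size $\Delta$.

We prove a bound that charges $\Delta^2$, which is optimal. The main step is a *Lipschitz certificate at initialization*. On every dataset, the converged infinite-width ReLU network has Lipschitz constant at most $C\sqrt{\mathbf y^\top\boldsymbol\Sigma^{-1}\mathbf y}$, where $\boldsymbol\Sigma$ is the last-layer part of the NTK matrix and $C$ depends only on the depth. Every earlier iterate obeys the same bound up to a factor $\log\log m$, where $m$ is the sample size. No condition is placed on the dimension, the spacing of the data, or the smallest NTK eigenvalue.

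## 1. Introduction

A dataset is valuable to a consumer if a model trained on it performs well on the consumer's task. That task rarely has the same distribution as the data on offer, and training a DNN on every candidate dataset is expensive. Wu et al. (2022) addressed both difficulties with DAVINZ. Their Theorem 1 bounds the target loss by the training loss, an NTK complexity term, and a discrepancy $d_{\mathcal H}$ between the two domains.

The strength of such a bound depends on the class $\mathcal H$, and hence on what can be proved about the trained network. NTK theory places the network in a ball of a reproducing kernel Hilbert space (RKHS). For ReLU networks, this ball contains functions that change by $\sqrt\Delta$ over a distance $\Delta$ (Bietti & Mairal, 2019). The usual argument therefore cannot exclude that gradient descent turns smooth labels into a rough predictor.

We show that it does not, and we use this to improve the domain-aware bound (Sec. 4). Suppose the labels come from a function of bounded norm in the last-layer RKHS, and the domains are at Wasserstein distance $\Delta$. The worst-case cost of the shift then compares as follows (Sec. 5).

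| Bound | Cost in squared loss |
|---|---|
| Additive discrepancy over the NTK ball (the form used by Wu et al., 2022, and Cortes & Mohri, 2014) | at least $\Delta^{1/2}$ |
| Any bound that is uniform over the NTK ball, localized or not | at least $\Delta$ |
| **Theorem 1, converged network** | **at most $\Delta^2$** |
| Any learning algorithm | at least $\Delta^2$ |

Theorem 1 itself allows arbitrary labels. It holds with high probability at all training times at once, and its empirical form does not need an i.i.d. training set.

## 2. Related Work

**NTK generalization bounds.** The complexity $\mathbf y^\top\boldsymbol\Theta^{-1}\mathbf y$ comes from Arora et al. (2019b). Fast rates for smooth losses are due to Srebro et al. (2010), and Zhou et al. (2026) prove minimax rates for deep ReLU networks of polynomial width. These results concern a single domain. Our sampling term is of the same fast type, and we claim no novelty for it.

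**Domain adaptation.** Comparison with a predictor that is good on both domains follows Ben-David et al. (2010). Kernel analyses use discrepancies (Cortes & Mohri, 2014), covariance comparisons (Wang, 2023), or density ratios (Ma et al., 2023; Liu et al., 2026). Density ratios need not exist when inputs are displaced. Wasserstein bounds cover displacements (Shen et al., 2018) and underlie the valuation method LAVA (Just et al., 2023), but they *assume* a Lipschitz constant for the trained model. We prove one.

**Regularity of kernel predictors.** Bombari et al. (2023) bound the sensitivity of NTK regression at random test points under high-dimensional distributional assumptions. Hangelbroek et al. (2010) obtain uniform bounds on kernel interpolation for quasi-uniform points on a fixed manifold. Our certificate holds at all points and for all datasets, with a dimension-free constant.

Two ideas in its proof come from earlier work. Singularity analysis of the NTK power series was used by Chen & Xu (2021). The use of an energy weighted by distance is inspired by Mayboroda & Maz'ya (2009, 2014), who bound derivatives of polyharmonic functions in arbitrary domains.

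## 3. Backgrounds and Notations

### 3.1. Domain-Aware Generalization

Inputs lie on the unit sphere $\mathbb S^{d-1}$ and labels lie in $[0,1]$. The training set $S$ has $m$ points $x_i$ and label vector $\mathbf y$. The set $T$ consists of $m_T$ i.i.d. inputs from the target domain $\mathcal D_T$. For a domain or dataset $\mathcal D$, write

$$\mathcal L_{\mathcal D}(f)=\tfrac12\mathbb E_{\mathcal D}(f(x)-y)^2,\qquad \mathcal R_{\mathcal D}(f)=\sqrt{2\mathcal L_{\mathcal D}(f)},\qquad \|h\|_{\mathcal D}^2=\mathbb E_{\mathcal D}\,h(x)^2 .$$

Lipschitz constants and the Wasserstein distance $W_2$ between input distributions use the Euclidean metric. The constants $c,C>0$ depend only on the depth $L$.

Up to terms that vanish with the width and the sample sizes, Wu et al. (2022) state

$$\mathcal L_{\mathcal D_T}(f_t)\le \mathcal L_S(f_t)+2\rho\sqrt{\widehat{\mathbf y}^\top\boldsymbol\Theta_0^{-1}\widehat{\mathbf y}/m}+d_{\mathcal H}(T,S)+\mathcal L_{\mathcal D_S}(f^*)+\mathcal L_{\mathcal D_T}(f^*).\tag{1}$$

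Here $\widehat{\mathbf y}$ is the initial residual, $\rho$ bounds the parameter gradients, $f^*$ is the best predictor on both domains together, and $d_{\mathcal H}(T,S)=\sup_{h\in\mathcal H}|\mathbb E_Th-\mathbb E_Sh|$.

Two features of (1) need correction. First, it assumes only that some $h\in\mathcal H$ dominates $|f_t-f^*|$. The class $\{1\}$ does so and has zero discrepancy. The gap is at step (e) of their Eq. (8), where an inequality is integrated against a signed measure. The class must *contain* the relevant error functions.

Second, squared losses do not obey a triangle inequality. Take equal input distributions, with labels $0$ on the source and $1$ on the target. For $f=0$, their Eq. (9) reads $1/2\le1/4$. We therefore work with the root error $\mathcal R$.

### 3.2. Neural Tangent Kernel

We use the fully connected model of Wu et al. (2022), with $L\ge2$ layers, hidden width $n$, NTK scaling, standard normal initialization and ReLU activations. The network receives $(x,1)/\sqrt2$, which gives the first layer a bias, and its initial output is subtracted. All layers are trained by gradient descent on $\mathcal L_S$ with learning rate $\eta$. The predictor after $t$ steps is $f_t$, and $\bar f_t$ is its clipping to $[0,1]$.

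Let $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$ and $\kappa_1(u)=\frac1\pi+\int_0^u\kappa_0$. For $u=\langle x,x'\rangle$, set

$$s_1=\vartheta_1=\frac{1+u}2,\qquad s_{l+1}=\kappa_1(s_l),\qquad \vartheta_{l+1}=\vartheta_l\,\kappa_0(s_l)+s_{l+1}.\tag{2}$$

As $n\to\infty$, the NTK at initialization converges in probability to $\rho^2k$, where $k=\vartheta_L/L$ and $\rho^2=L2^{1-L}/(d+1)$ (Jacot et al., 2018; Arora et al., 2019a). The contribution of the last layer is proportional to $s=s_L$. Both $k$ and $s$ equal $1$ on the diagonal. Their Gram matrices on $S$ are $\mathbf K$ and $\boldsymbol\Sigma$, and their RKHSs are $\mathcal H_k$ and $\mathcal H_s$.

Fix $0<\eta\le\rho^{-2}$ and put $\tau=\eta\rho^2t$. The infinite-width predictor is

$$\hat f_t(x)=\mathbf k_x^\top\phi_t(\mathbf K)\mathbf y,\qquad \phi_t(\lambda)=\frac{1-(1-\eta\rho^2\lambda/m)^t}{\lambda},$$

where $\mathbf k_x=(k(x,x_i))_i$. Since $\|\mathbf K\|\le m$, we have $0\le\phi_t(\lambda)\le\min(1/\lambda,\tau/m)$ on the spectrum of $\mathbf K$. Quantities at $t=\infty$ are limits. If gradient descent does not converge, set $f_\infty=0$.

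## 4. Domain-Aware Bound at Initialization

### 4.1. Generalization Bound for ReLU DNNs

We use two complexities, neither of which requires training:

$$B_t^2=\mathbf y^\top\phi_t(\mathbf K)\mathbf y,\qquad M_t^2=\mathbf y^\top(\boldsymbol\Sigma+m\tau^{-2}\mathbf I)^{-1}\mathbf y .$$

They are finite for every dataset when $t<\infty$. For distinct inputs they increase to $\mathbf y^\top\mathbf K^{-1}\mathbf y$ and $\mathbf y^\top\boldsymbol\Sigma^{-1}\mathbf y$. In particular, $2B_\infty/\sqrt m$ is the infinite-width complexity term of (1). Put $\chi_t=\log\log(m+15)$ for finite $t$, and $\chi_\infty=1$.

**Definition 1** (Lipschitz–Kernel Discrepancy). *For domains or datasets $\mathcal D,\mathcal D'$,*

$$d_{B,\Lambda}(\mathcal D',\mathcal D)=\sup\big\{\|h\|_{\mathcal D'}-\|h\|_{\mathcal D}:\ \|h\|_{\mathcal H_k}\le B,\ \operatorname{Lip}(h)\le\Lambda\big\}.$$

For $\delta\in(0,1)$, let $\alpha(m)=C\sqrt{\log(em/\delta)/m}$.

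**Theorem 1** (Domain-Aware Generalization Bound). *Fix $\mathcal D_T$ and $\varepsilon,\delta\in(0,1)$. For $t\in\{1,2,\dots,\infty\}$ and a Lipschitz comparator $f^*\in\mathcal H_k$, put*

$$B=B_t+\|f^*\|_{\mathcal H_k},\qquad \Lambda=C\chi_tM_t+\operatorname{Lip}(f^*),\qquad \varepsilon^*=\mathcal R_S(f^*)+\mathcal R_{\mathcal D_T}(f^*)+\varepsilon .$$

*In each case below there is an $N$ such that, for every width $n>N$, with probability at least $1-\delta$, the bound holds simultaneously for all $t$ and $f^*$ with $B,\Lambda<\infty$.*

*(a) If $S$ is any fixed dataset, then*

$$\mathcal R_{\mathcal D_T}(\bar f_t)\le\mathcal R_S(f_t)+B\,\alpha(m_T)+d_{B,\Lambda}(T,S)+\varepsilon^* .$$

*(b) If $S$ is drawn i.i.d. from a source domain $\mathcal D_S$, then*

$$\mathcal R_{\mathcal D_T}(\bar f_t)\le\mathcal R_S(f_t)+B\,\alpha(m)+d_{B,\Lambda}(\mathcal D_T,\mathcal D_S)+\varepsilon^*,$$

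*and $d_{B,\Lambda}(\mathcal D_T,\mathcal D_S)\le\Lambda W_2(\mathcal D_T,\mathcal D_S)$.*

Appendix A.1 gives the proof. Unlike (1), the theorem makes no hypothesis about the trained network. When the network and the comparator both fit the data, squaring (b) bounds the target loss by order $B^2\log(em/\delta)/m+\Lambda^2W_2^2$. The first term is the square of the complexity term in (1), up to the logarithm and the comparator's norm. The second is quadratic in the shift.

### 4.2. Lipschitz Certificate

The Lipschitz constraint in Definition 1 is justified by the following deterministic result.

**Theorem 2** (Lipschitz Certificate at Initialization). *For every dimension, every dataset, every $\mathbf y\in\mathbb R^m$ and every $t\in\{1,2,\dots,\infty\}$,*

$$\operatorname{Lip}(\hat f_t)\le C\chi_tM_t .$$

Appendix A.2 gives the proof. The statement would be immediate for a predictor fitted with the smooth kernel $s$. However, $\hat f_t$ is fitted with $k$, and it generally has a cusp at each training input. The theorem says that these cusps cannot add up to a steep slope, however the inputs cluster.

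### 4.3. Bound as Scoring Function

Given prior bounds on the comparator, $-\mathcal R_S(\hat f_t)-B\alpha(m_T)-d_{B,\Lambda}(T,S)$ is a training-free score for $S$. The discrepancy may be replaced by either of the computable upper bounds in Proposition 1. The event concerning $T$ in the proof does not depend on $S$. At infinite width, part (a) therefore holds for all coalitions of contributors at once, including coalitions selected after seeing $T$.

## 5. Properties of the Bound

### 5.1. Comparison with Earlier Discrepancies

Let $\operatorname{disc}(\mathcal D',\mathcal D)=\sup_{\|h\|_{\mathcal H_k}\le1}\big|\|h\|_{\mathcal D'}^2-\|h\|_{\mathcal D}^2\big|$. This is $d_{\mathcal H}$ for the squares of functions in the NTK unit ball, which is the discrepancy of Cortes & Mohri (2014) up to scaling. Let $\operatorname{MMD}_{k^2}$ be the maximum mean discrepancy for the kernel $k^2$.

**Proposition 1** (Smaller Discrepancy). *For every pair of domains or datasets,*

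$$d_{B,\Lambda}\le\Lambda W_2\qquad\text{and}\qquad d_{B,\Lambda}^2\le B^2\operatorname{disc}\le B^2\operatorname{MMD}_{k^2}.$$

*For i.i.d. samples, with probability at least $1-\delta$, for all $B$ and $\Lambda$,*

$$|d_{B,\Lambda}(T,S)-d_{B,\Lambda}(\mathcal D_T,\mathcal D_S)|\le B\big(\alpha(m)+\alpha(m_T)\big).$$

See Appendix A.3. Even for rough labels with large $M_t$, the squared shift term is no larger than the earlier kernel discrepancy. Its empirical version also converges at a dimension-free rate, which the empirical $W_2$ does not.

### 5.2. Stability to Domain Shift

**Proposition 2** (Quadratic Cost of Shift). *Suppose $\mathbb E[y\mid x]=f^*(x)$ in both domains, with $\|f^*\|_{\mathcal H_s}\le R$, and $\operatorname{Var}(y\mid x)\le\sigma^2$ in the source. Let $S$ be i.i.d. and $\varepsilon>0$. For all sufficiently large $n$ and all $t$,*

$$\mathbb E\,\mathcal L_{\mathcal D_T}(\bar f_t)-\mathcal L_{\mathcal D_T}(f^*)\le CR^2\Big(\frac1\tau+\frac{\log(em)}m+\chi_t^2\,W_2^2(\mathcal D_T,\mathcal D_S)\Big)+\frac{\sigma^2\tau}m+\varepsilon,$$

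*where $\sigma^2\tau=0$ if $\sigma=0$.*

See Appendix A.4. The two domains may have disjoint supports, and training uses no information about the target.

### 5.3. Optimality

**Proposition 3** (Lower Bounds). *Let $d\ge2$ and $0<\Delta\le c$. Let the source and target inputs be point masses at $x$ and $x'$, where $\|x-x'\|=\Delta$.*

1. *If $C\le R\le1/\Delta$, every learning algorithm has expected target loss at least $cR^2\Delta^2$ for some noiseless $f^*$ with $\|f^*\|_{\mathcal H_s}\le R$.*
2. *We have $\operatorname{disc}\ge c\sqrt\Delta$. Moreover, some $h$ with $\|h\|_{\mathcal H_k}=1$ has $h(x)=0$ and $h(x')^2\ge c\Delta$.*
3. *For $S=\{(x,0),(x',\sqrt\Delta)\}$, we have $B_\infty\le C$, while $\operatorname{Lip}(\hat f_\infty)\ge\Delta^{-1/2}\ge cM_\infty$.*

See Appendix A.5. Part 1 matches the shift term of Proposition 2 at convergence. Part 2 shows that a bound which knows only the NTK norm and the source values of $\hat f_t-f^*$ cannot reach this rate. Part 3 shows that Theorem 2 is attained up to a constant, and that the complexity in (1) cannot replace $M_t$.

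## 6. Conclusion & Discussion

The last-layer block of the NTK certifies, before training, that a wide ReLU network will be Lipschitz. This lowers the cost of a domain shift to the optimal order $\Delta^2$.

Our setting is narrower than that of Wu et al. (2022): we use ReLU activations, normalized inputs with a bias coordinate, and zero initial output. The quadratic rate is useful when $M_t$ is moderate, which asks more of the labels than a moderate $B_t$. By Proposition 3, some such requirement is necessary. As in their theorem, the width threshold is not explicit; ours may depend on the data and the domains. We do not know whether the factor $\log\log m$ is needed at finite times, and we have not tested the score experimentally.

## A. Proofs

### A.1. Proof of Theorem 1

We combine Theorem 2 with two lemmas that follow standard arguments.

**Lemma A.1.** *Let $Z$ consist of $m$ i.i.d. inputs from $\mathcal D$. With probability at least $1-\delta/2$, every $h\in\mathcal H_k$ satisfies $\big|\|h\|_Z-\|h\|_{\mathcal D}\big|\le\alpha(m)\|h\|_{\mathcal H_k}$.*

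*Proof.* We use the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.7.1; see Minsker, 2017, for Hilbert spaces). Let $X_i$ be independent, centered and self-adjoint, with $\|X_i\|\le b$ and $\sum\mathbb EX_i^2\preceq V$. For $r\ge\|V\|^{1/2}+b/3$,

$$\Pr\Big(\Big\|\sum X_i\Big\|>r\Big)\le C\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{r^2/2}{\|V\|+br/3}\Big).$$

Let $A=\mathbb E\,k(x,\cdot)\otimes k(x,\cdot)$, which has trace one, and let $\mu\ge\mu_0=C\log(em/\delta)/m$. Take $X_i$ to be the centered tensor square of $(A+\mu)^{-1/2}k(x_i,\cdot)$. We may use $b=1/\mu$ and $V=\frac m\mu\big(A(A+\mu)^{-1}+\Pi\big)$, where $\Pi$ is any rank-one projection. Then $m/\mu\le\|V\|\le2m/\mu$ and $\operatorname{tr}V/\|V\|\le2m$.

Choose $r=m\sqrt{\mu_0/\mu}$. With probability at least $1-\delta/(2m)$, every $h$ of unit norm satisfies

$$\big|\|h\|_Z^2-\|h\|_{\mathcal D}^2\big|\le\sqrt{\mu_0/\mu}\,\big(\|h\|_{\mathcal D}^2+\mu\big).$$

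Take a union bound over $\mu=2^j\mu_0$ for $0\le j<m$. For a given $h$, use the least such $\mu\ge\|h\|_{\mathcal D}^2$. The right side is then at most $2\sqrt{\mu_0\mu}$. Either $\mu=\mu_0$ or $\|h\|_{\mathcal D}\ge\sqrt{\mu/2}$. In both cases $\big|\|h\|_Z-\|h\|_{\mathcal D}\big|\le\sqrt{8\mu_0}$. ∎

The next lemma is the linearization argument of Lee et al. (2019) and Arora et al. (2019a), in the form we need.

**Lemma A.2.** *For fixed $S$ and $x$, $\sup_{t\le\infty}|f_t(x)-\hat f_t(x)|\to0$ in probability as $n\to\infty$.*

*Proof.* Orders of magnitude in this proof hold in probability and may depend on everything except $n$. Fix an input and a parameter ball of constant radius around the initialization.

Let $g_l$ and $h_l$ be the pre-activations and activations in layer $l$, of width $n_l$, and let $D_l$ be the diagonal matrix of ReLU derivatives. Put $b_L=1$, $v_l=W_l^\top b_{l+1}/\sqrt n$ and $b_l=D_lv_l$. The gradient with respect to $W_l$ is $b_{l+1}h_l^\top/\sqrt{n_l}$. A superscript $0$ denotes initialization. Since $\|W_l\|=O(\sqrt n)$, induction gives, uniformly on the ball,

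$$\|h_l\|=O(\sqrt{n_l}),\qquad\|b_l\|=O(1),\qquad\|g_l-g_l^0\|=O(1).$$

The entries of $g_l^0$ are conditionally i.i.d. Gaussian, with variance tending to a positive constant. Only $O(n^{2/3})$ of them have modulus at most $n^{-1/3}$, and only $O(n^{2/3})$ can move by more than $n^{-1/3}$. Hence $D_l-D_l^0$ has $O(n^{2/3})$ nonzero entries.

Given the forward pass and the later layers, the restriction of $W_l^0$ to $(h_l^0)^\perp$ is still standard Gaussian. So the component of $v_l^0$ orthogonal to $h_l^0$ has entries $O(\sqrt{\log n/n})$. By homogeneity, $\langle v_l^0,h_l^0\rangle=g_L^0=O(1)$, so the remaining component has norm $O(n^{-1/2})$. Thus $\|(D_l-D_l^0)v_l^0\|\to0$. Downward induction in

$$b_l-b_l^0=(D_l-D_l^0)v_l^0+D_l(v_l-v_l^0)$$

shows that the parameter gradient changes by $o(1)$, uniformly on the ball.

Now merge repeated inputs and average their labels. Let $\mathbf r_t$ be the residual vector, weighted by the square roots of the input frequencies. While the parameters stay in the ball, integrating the gradient along each step gives

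$$\mathbf r_{t+1}=(\mathbf I-\eta\mathbf H_t)\mathbf r_t,\qquad f_{t+1}(x)=f_t(x)-\eta\,\mathbf j_t^\top\mathbf r_t .$$

Here $\mathbf H_t$ and $\mathbf j_t$ are uniformly within $o(1)$ of their infinite-width values $\mathbf H$ and $\mathbf j$. All Taylor coefficients of $k$ are positive (Lemma A.3), so $k$ is strictly positive definite and $0\prec\eta\mathbf H\preceq\mathbf I$.

Therefore $\|\mathbf r_t\|\le(1-\eta\lambda_{\min}(\mathbf H)/2)^t$, and the parameter path has length at most $4\rho/\lambda_{\min}(\mathbf H)$. A ball of larger radius is never left. Geometric decay then gives $\sum_t\|\mathbf r_t-(\mathbf I-\eta\mathbf H)^t\mathbf r_0\|=o(1)$, and summing the second recursion proves the lemma. ∎

*Proof of Theorem 1.* Put $h=\hat f_t-f^*$. Since $\lambda\phi_t^2\le\phi_t$, we have $\|h\|_{\mathcal H_k}\le B$. Theorem 2 gives $\operatorname{Lip}(h)\le\Lambda$. By the triangle inequality,

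$$\mathcal R_{\mathcal D_T}(\hat f_t)\le\|h\|_{\mathcal D_T}+\mathcal R_{\mathcal D_T}(f^*),\qquad\|h\|_S\le\mathcal R_S(\hat f_t)+\mathcal R_S(f^*).$$

For (a), Lemma A.1 applied to $T$ gives $\|h\|_{\mathcal D_T}\le\|h\|_S+d_{B,\Lambda}(T,S)+B\alpha(m_T)$. For (b), applying it to $S$ gives $\|h\|_{\mathcal D_T}\le\|h\|_S+B\alpha(m)+d_{B,\Lambda}(\mathcal D_T,\mathcal D_S)$. The Wasserstein estimate is part of Proposition 1.

Clipping does not increase the error. Passing to finite width therefore costs at most

$$\Big\|\min\big(1,\sup_t|f_t-\hat f_t|\big)\Big\|_{\mathcal D_T}+\max_i\sup_t|f_t(x_i)-\hat f_t(x_i)|.$$

By Lemma A.2 and dominated convergence, this tends to zero in probability, also when $S$ is random. Choose $N$ so that it exceeds $\varepsilon$ with probability at most $\delta/2$. ∎

### A.2. Proof of Theorem 2

We write the NTK as a smoother kernel minus a multiple of a Hilbert-space metric. We prove the certificate for ridge regression with this metric, transfer it to the NTK, and recover gradient descent by a contour integral.

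Put $\xi=\sqrt{1-u}$ and $\beta=(L-1)/(2\pi)$, and define

$$\gamma=\xi-\xi^2/4,\qquad G=1-\gamma^2,\qquad E=k+\beta\gamma .$$

Write $[A]_j$ for the coefficient of $u^j$ in $A$.

**Lemma A.3** (Kernel Expansions). *As $\xi\to0$, $k=1-\beta\xi+O(\xi^2)$ and $s=1-\xi^2/2+O(\xi^3)$. For $j\ge1$, $[-\gamma]_j>0$. For $j\ge0$,*

$$0<[s]_j\le C[G]_j,\qquad|[E]_j|\le C[G]_j,\qquad[G]_j\le C[k]_j .$$

*Proof.* The binomial series gives $[-\gamma]_1=\frac14$ and $[-\gamma]_j=[-\xi]_j\asymp j^{-3/2}$ for $j\ge2$. The first three coefficients of $G=1-\xi^2+\xi^3/2-\xi^4/16$ are $\frac7{16},\frac38,\frac18$. The later ones are $\frac12[\xi^3]_j\asymp j^{-5/2}$.

Both $\kappa_0$ and $\kappa_1$ have nonnegative coefficients that sum to one, and infinitely many are nonzero. Hence all coefficients of $s_2=\kappa_1((1+u)/2)$ are positive. Coefficientwise, $s_{l+1}\ge s_l/2$ and $\vartheta_l\ge s_l$. So $s$ and $k$ have positive coefficients, and $[s]_j\le L[k]_j$.

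We claim that $s_l$ and $\vartheta_l$ continue holomorphically across every point $u\ne1$ of the unit circle, and that near $u=1$ they are holomorphic functions of $\xi$ with

$$s_l=1-\xi^2/2+O(\xi^3),\qquad\vartheta_l=l-\tbinom l2\xi/\pi+O(\xi^2).$$

This is clear for $l=1$. Assume it for $l$. At the points $u\ne1$ of the circle we have $|s_l(u)|<1$, so (2) gives the continuation. Near $u=1$, the angle $\theta=2\arcsin\sqrt{(1-s_l)/2}=\xi+O(\xi^2)$ is holomorphic in $\xi$. Also,

$$\kappa_0(s_l)=1-\frac\theta\pi,\qquad\kappa_1(s_l)=\frac{(\pi-\theta)\cos\theta+\sin\theta}\pi=1-\frac{\theta^2}2+O(\theta^3).$$

Substitution in (2) proves the claim for $l+1$.

Thus $s$ and $E$ are each a polynomial in $u$ plus $O(|1-u|^{3/2})$. A function that is holomorphic on a slit disc $\{|u|<1+c\}\setminus[1,\infty)$ and is $O(|1-u|^{3/2})$ near $1$ has coefficients $O(j^{-5/2})$ (Flajolet & Odlyzko, 1990, Theorem 1). This bounds $[s]_j$ and $[E]_j$. Finally, $[k]_j=\beta[-\gamma]_j+[E]_j\asymp j^{-3/2}$. ∎

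For a finitely supported complex measure $\nu=\sum_a\nu_a\delta_{z_a}$ and a kernel $A$, write $(A\nu)(z)=\sum_aA(z,z_a)\nu_a$. If $A$ is positive semidefinite (PSD), write $\|\nu\|_A^2=\sum_a\bar\nu_a(A\nu)(z_a)$. We identify $\mathbf v\in\mathbb C^m$ with $\sum_iv_i\delta_{x_i}$.

Every power of $\langle z,z'\rangle$ is a PSD kernel. Lemma A.3 and Cauchy–Schwarz therefore give

$$\|\nu\|_s\le C\|\nu\|_G,\qquad \|\nu\|_G+\Big|\sum_a\nu_a\Big|\le C\|\nu\|_k,\qquad\Big|\sum_i\bar v_i(E\nu)(x_i)\Big|\le C\|\mathbf v\|_G\|\nu\|_G .$$

We use these through one consequence. Let $h_i=(E\nu)(x_i)+\beta b$ with $b\in\mathbb C$, and let $\zeta\ne0$ have $\operatorname{Re}\zeta\ge0$. Then

$$\|(\mathbf K+\zeta)^{-1}\mathbf h\|_G\le C(\|\nu\|_G+|b|).\tag{3}$$

Indeed, $\mathbf v=(\mathbf K+\zeta)^{-1}\mathbf h$ satisfies $\|\mathbf v\|_k^2\le\operatorname{Re}\mathbf v^*\mathbf h\le C\|\mathbf v\|_k(\|\nu\|_G+|b|)$.

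Since $G$ is PSD with unit diagonal, $\gamma=\sqrt{1-G}$ is a metric. Fix a base point $x$ and set

$$g(z)=\gamma(z,x),\qquad P(z,z')=g(z)+g(z')-\gamma(z,z'),\qquad Q(z,z')=(g(z)+g(z'))P(z,z').$$

Then $0\le P(z,z')\le2\min(g(z),g(z'))$. Expanding the square gives the key identity

$$2Q(z,z')=P(z,z')^2+2g(z)g(z')+\big[g(z)^2+g(z')^2-\gamma(z,z')^2\big].\tag{4}$$

Let $\nu^\circ=\nu-(\sum_a\nu_a)\delta_x$, which has total mass zero. The quadratic form of $P$ at $\nu$ equals that of $-\gamma$ at $\nu^\circ$, so $P$ is PSD by Lemma A.3. The form of the bracket in (4) equals $\|\nu^\circ\|_G^2$. The entrywise square $P^2$ is PSD by the Schur product theorem. Hence all three terms in (4) are PSD, and so is $Q$.

**Lemma A.4** (Weighted Energy). *Let $\nu$ have total mass zero, let $b\in\mathbb C$, and put $U=-\gamma\nu-b$. Then $P\nu=U-U(x)$, and*

$$\|\nu\|_G^2+2|b|^2\le2|U(x)|^2+4\operatorname{Re}\sum_a\bar\nu_a\,g(z_a)U(z_a).$$

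*Proof.* Write $p=U(x)$. Then $\sum_a\nu_ag(z_a)=-(p+b)$, which gives $P\nu=U-p$. Consequently,

$$2\|\nu\|_Q^2=4\operatorname{Re}\sum_a\bar\nu_ag(z_a)U(z_a)+4\operatorname{Re}\big(p\,\overline{(p+b)}\big).$$

By (4), the left side is at least $2|p+b|^2+\|\nu\|_G^2$. Now use $4\operatorname{Re}\big(p\,\overline{(p+b)}\big)-2|p+b|^2=2|p|^2-2|b|^2$. ∎

Fix a second point $x'\ne x$. Put $\Delta=\|x-x'\|$ and $g_*=g(x')$, so that $0<g_*\le\Delta$. Let $g_i=g(x_i)$ and $q_i=P(x_i,x')$, and let $\mathbf P$ be the Gram matrix of $P$ on $S$.

**Lemma A.5** (Increment Estimate). *For every $r>0$,*

$$\mathbf q^\top(\mathbf P+r)^{-1}\mathbf q\le225\,g_*^2\;\mathbf 1^\top(\mathbf P+r)^{-1}\mathbf 1 .$$

*Proof.* Let $1/\omega=\mathbf 1^\top(\mathbf P+r)^{-1}\mathbf 1$. By Cauchy–Schwarz,

$$\omega\mathbf 1\mathbf 1^\top\preceq\mathbf P+r\mathbf I.\tag{5}$$

Take a real vector $\mathbf c$ with $\mathbf c^\top(\mathbf P+r)\mathbf c=1$. It suffices to show that $|\mathbf q^\top\mathbf c|\le15g_*/\sqrt\omega$. Split $\mathbf c=\mathbf c'+\mathbf c''$, where $\mathbf c'$ is the restriction of $\mathbf c$ to $I=\{i:g_i<\omega/4\}$.

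*Near points.* Testing (5) on the indicator of $I$ gives $\omega|I|^2\le\omega|I|^2/2+r|I|$. So $|I|\le2r/\omega$. Since $r\|\mathbf c\|_2^2\le1$,

$$|\mathbf q^\top\mathbf c'|\le2g_*\sqrt{|I|}\,\|\mathbf c\|_2\le\frac{3g_*}{\sqrt\omega},\qquad\|\mathbf c'\|_P^2\le\frac{\omega|I|}2\|\mathbf c\|_2^2\le1 .$$

In particular, $\|\mathbf c''\|_P\le2$.

*Far points.* Let $v_i=c_i''/(g_i+g_*)$ and $X=\|\mathbf v\|_Q^2$. Since $Q$ is PSD and $Q(x',x')=4g_*^2$,

$$|\mathbf q^\top\mathbf c''|=\Big|\sum_iv_iQ(x_i,x')\Big|\le2g_*\sqrt X .$$

Also $\mathbf v^\top\mathbf P\mathbf c''=X/2+g_*\|\mathbf v\|_P^2$, so $X\le4\|\mathbf v\|_P$.

The Schur product of (5) with $\mathbf P$ gives $\omega\mathbf P\preceq\mathbf P\circ\mathbf P+2r\operatorname{diag}(g_i)$. Together with (4), this yields

$$\omega\|\mathbf v\|_P^2\le2X+2r\sum_{i\notin I}\frac{c_i^2}{g_i}\le2X+\frac8\omega .$$

Hence $(\omega X)^2\le32\,\omega X+128$, and so $\omega X\le36$. The far points contribute at most $12g_*/\sqrt\omega$. ∎

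Put $\mathbf a=\mathbf k_{x'}-\mathbf k_x$ and $\mathbf w(\zeta)=(\mathbf K+\zeta)^{-1}\mathbf a$. The kernel $k=E-\beta\gamma$ is Lipschitz in each argument, because $\sum_jj|[E]_j|<\infty$ and $|\gamma(z,x)-\gamma(z,x')|\le g_*$. Thus $\|\mathbf a\|_2\le C\sqrt m\,\Delta$.

**Lemma A.6** (Resolvent Bounds). *Let $\zeta\neq0$.*

*(i) If $|\arg\zeta|\le\pi/2$, then $\|\mathbf w(\zeta)\|_G\le C\Delta$.*

*(ii) If $|\arg\zeta|\le3\pi/4$, then $\|\mathbf w(\zeta)\|_G\le Cm\Delta$.*

*Proof.* (i) Let $\zeta'=\zeta/\beta$ and $r=|\zeta'|$. For $\lambda\ge0$, the numbers $1/(\lambda+\zeta')$ lie in a single quadrant, and their moduli lie between $1/(\lambda+r)$ and $\sqrt2/(\lambda+r)$. With $\omega$ as in Lemma A.5, that lemma and the spectral theorem give

$$|\mathbf 1^\top(\mathbf P+\zeta')^{-1}\mathbf 1|\ge\frac1{\sqrt2\,\omega},\qquad|\mathbf 1^\top(\mathbf P+\zeta')^{-1}\mathbf q|\le\frac{15\sqrt2\,g_*}\omega .$$

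So there is a $p$ with $|p|\le30g_*$ for which $\mathbf w^0=(\mathbf P+\zeta')^{-1}(\mathbf q+p\mathbf 1)$ has sum zero.

Let $\nu=\delta_{x'}-\delta_x-\mathbf w^0$, and choose $b$ so that $U=-\gamma\nu-b$ has $U(x)=p$. Then $U=p+P\nu$, and hence $U(x_i)=\zeta'w_i^0$. It follows that

$$\|\nu\|_P^2=U(x')-p-\zeta'\|\mathbf w^0\|_2^2 .$$

Taking real parts and applying Cauchy–Schwarz for $P$ gives $\|\nu\|_P^2\le|U(x')-p|\le\sqrt{2g_*}\,\|\nu\|_P$. Therefore $|U(x')-p|\le2g_*$. Lemma A.4 now yields

$$\|\nu\|_G^2+2|b|^2\le2|p|^2+4g_*|U(x')|-4\operatorname{Re}\zeta'\sum_ig_i|w_i^0|^2\le Cg_*^2 .$$

Since $\|\delta_{x'}-\delta_x\|_G^2=2g_*^2$, we also have $\|\mathbf w^0\|_G\le Cg_*$.

Evaluating $k\nu=E\nu+\beta(U+b)$ on $S$ gives $\mathbf a-\mathbf K\mathbf w^0=\mathbf h+\zeta\mathbf w^0$, with $\mathbf h$ as in (3). Thus $\mathbf w(\zeta)=\mathbf w^0+(\mathbf K+\zeta)^{-1}\mathbf h$, and (3) proves (i).

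(ii) Let $r=|\zeta|$ and $r'=r/\beta$, and fix an index $j$. Let $\boldsymbol\Gamma$ be the matrix of $\gamma$ on $S$. The form $r'\mathbf I-\boldsymbol\Gamma$ is positive definite on $\mathbf 1^\perp$. So there are a real $\nu\in\mathbf 1^\perp$ and a real $b$ with

$$(r'\mathbf I-\boldsymbol\Gamma)\nu=\mathbf e_j+b\mathbf 1 .$$

Pairing with $\nu$ gives $r'\nu_j^2\le\nu_j$, so $0\le r'\nu_j\le1$.

Apply Lemma A.4 with base point $x_j$. Here $U(x_i)=\mathbb 1_{i=j}-r'\nu_i$, so $|U(x_j)|\le1$ and the sum in that lemma is nonpositive. Hence $\|\nu\|_G^2+2b^2\le2$. Moreover, $(\mathbf K+r)\nu=\beta\mathbf e_j+\mathbf h$ with $\mathbf h$ as in (3). Therefore $\|(\mathbf K+r)^{-1}\mathbf e_j\|_G\le C$.

Finally, $\mathbf w(\zeta)=(\mathbf K+r)^{-1}\tilde{\mathbf a}$, where $\tilde{\mathbf a}=(\mathbf K+r)(\mathbf K+\zeta)^{-1}\mathbf a$. In this sector $|\lambda+\zeta|\ge(\lambda+r)/3$ for $\lambda\geq 0$. So $\|\tilde{\mathbf a}\|_1\le3\sqrt m\|\mathbf a\|_2\le Cm\Delta$, which proves (ii). ∎

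*Proof of Theorem 2.* We have $\hat f_t(x')-\hat f_t(x)=\mathbf w_t^\top\mathbf y$, where $\mathbf w_t=\phi_t(\mathbf K)\mathbf a$. We claim that

$$\|\mathbf w_t\|_G\le C\chi_t\Delta.\tag{6}$$

The vector $\mathbf a$ lies in the range of $\mathbf K$, so $\mathbf w_\infty=\lim_{\zeta\downarrow0}\mathbf w(\zeta)$. Lemma A.6(i) therefore gives (6) for $t=\infty$.

For finite $t$, apply the three-lines theorem in the variable $\log\zeta$ to the two parts of Lemma A.6. For $0\le\psi\le\pi/4$, it gives

$$\|\mathbf w(\zeta)\|_G\le Cm^{4\psi/\pi}\Delta\qquad\text{when }|\arg\zeta|\le\pi/2+\psi .$$

Choose $\psi=\pi/(4\log(em))$, so that the right side is at most $C\Delta$.

Let $\epsilon=\eta\rho^2/m$ and $\varphi(\lambda)=(1-e^{-\epsilon t\lambda})/\lambda$. Let $\mathcal C$ consist of the two rays $\arg\zeta=\pm(\pi/2+\psi)$ with $|\zeta|\ge1/(\epsilon t)$, joined by the circular arc through the positive real axis and oriented upward. The residue theorem gives

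$$\varphi(\mathbf K)\mathbf a=\frac1{2\pi i}\int_{\mathcal C}e^{\epsilon t\zeta}\,\mathbf w(\zeta)\,\frac{d\zeta}\zeta .$$

Hence

$$\|\varphi(\mathbf K)\mathbf a\|_G\le C\Delta\Big(1+\int_1^\infty e^{-r\sin\psi}\frac{dr}r\Big)\le C\Delta\log(e/\psi)\le C\chi_t\Delta .$$

For $r\in[0,1]$, we have $0\le e^{-tr}-(1-r)^t\le\frac12tr^2e^{-(t-1)r}\le r/2$. So $|\phi_t-\varphi|\le\epsilon/2$ on the spectrum of $\mathbf K$, and

$$\|\mathbf w_t-\varphi(\mathbf K)\mathbf a\|_G\le C\sqrt m\,\epsilon\|\mathbf a\|_2\le C\Delta .$$

This proves (6).

For finite $t$ we also have $\|\mathbf w_t\|_2\le(\tau/m)\|\mathbf a\|_2\le C\tau\Delta/\sqrt m$. Together with (6) and $\|\cdot\|_s\le C\|\cdot\|_G$, this gives

$$\mathbf w_t^\top(\boldsymbol\Sigma+m\tau^{-2}\mathbf I)\mathbf w_t\le C\chi_t^2\Delta^2 .$$

Cauchy–Schwarz yields $|\mathbf w_t^\top\mathbf y|\le C\chi_tM_t\Delta$. For $t=\infty$, apply Cauchy–Schwarz with $\boldsymbol\Sigma+\mu\mathbf I$ and let $\mu\downarrow0$. ∎

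### A.3. Proof of Proposition 1

For any coupling $(x,x')$ of the two input distributions, Minkowski's inequality gives $\|h\|_{\mathcal D'}-\|h\|_{\mathcal D}\le\operatorname{Lip}(h)\,(\mathbb E\|x-x'\|^2)^{1/2}$. This proves the first bound.

The inequality $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$ gives $d_{B,\Lambda}^2\le B^2\operatorname{disc}$. The quantities $\operatorname{disc}$ and $\operatorname{MMD}_{k^2}$ are the operator norm and the Hilbert–Schmidt norm of the same difference of covariance operators, so the first is at most the second.

The last statement follows by applying Lemma A.1 to both samples. ∎

### A.4. Proof of Proposition 2

Since $[s]_j\le L[k]_j$, we have $\|f^*\|_{\mathcal H_k}\le\sqrt LR$. Since $1-s(u)\le s'(1)(1-u)=(1-u)/2$, we have $\operatorname{Lip}(f^*)\le R$.

Let $h$ be the infinite-width predictor trained on the noiseless labels $f^*(x_i)$, minus $f^*$. For these labels, $B_t\le\sqrt LR$ and $M_t\le R$. So $\|h\|_{\mathcal H_k}\le CR$, and Theorem 2 gives $\operatorname{Lip}(h)\le C\chi_tR$. The inequality $\lambda(1-\eta\rho^2\lambda/m)^{2t}\le m/\tau$ on $[0,m]$ gives $\|h\|_S^2\le LR^2/\tau$.

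Apply Lemma A.1 with $\delta=1/(2m)$, using $|h|\le CR$ on the exceptional event. The coupling bound of Appendix A.3 then gives

$$\mathbb E\|h\|_{\mathcal D_T}^2\le CR^2\big(\tau^{-1}+\log(em)/m+\chi_t^2W_2^2\big).$$

Given the inputs, label noise adds a centered term to the prediction at $x$. Its variance is at most $\sigma^2\|\phi_t(\mathbf K)\mathbf k_x\|_2^2\le\sigma^2\tau/m$. Here we used $\mathbf k_x=\mathbf K^{1/2}\mathbf v$ with $\|\mathbf v\|_2\le1$, and $\lambda\phi_t^2\le\tau/m$.

The excess target loss of a predictor $f$ is $\frac12\|f-f^*\|_{\mathcal D_T}^2$. Clipping and the passage to finite width are handled as in Appendix A.1. ∎

### A.5. Proof of Proposition 3

1. Choose a unit vector $e\perp x$ with $\Delta/2\le\langle e,x'\rangle\le\Delta$, and let $f_\pm=\frac12\pm cR\langle e,\cdot\rangle$. Since $[s]_0,[s]_1>0$, both functions have $\mathcal H_s$-norm at most $R$ when $c$ is small and $R\ge C$. Both take values in $[0,1]$ at $x$ and $x'$. They generate identical training sets and differ by at least $cR\Delta$ at $x'$. Any algorithm therefore has expected target loss at least $(cR\Delta)^2/8$ for one of them.

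2. Write $k_*=k(x,x')$. By Lemma A.3, $1-k_*^2\asymp\Delta$. The two covariance operators are rank-one projections, and their difference has norm $\sqrt{1-k_*^2}$. The function $h=\big(k(x',\cdot)-k_*k(x,\cdot)\big)/\sqrt{1-k_*^2}$ has unit norm, vanishes at $x$, and has $h(x')^2=1-k_*^2$.

3. Direct inversion and Lemma A.3 give $B_\infty^2=\Delta/(1-k_*^2)\asymp1$ and $M_\infty^2=\Delta/(1-s(x,x')^2)\asymp1/\Delta$. The predictor $\hat f_\infty$ interpolates both labels, so its Lipschitz constant is at least $\sqrt\Delta/\Delta=\Delta^{-1/2}$. ∎
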